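# Symmetrized Robust Procrustes: A Short Proof of the Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Robust Procrustes* problem asks for a rigid motion that minimizes the sum of distances between corresponding points of two point sets. Amir, Kovalsky and Dym proved that solving a symmetrized convex relaxation and projecting the solution gives a $\sqrt2$-approximation in every dimension. We give a short, self-contained proof of their theorem, based on one identity: the rounding step, equipped with an explicit translation, turns the sum of the two relaxed residuals into the true residual by applying $(I+H)^{-1}$, where $H$ is positive semidefinite. One derivative and the Cauchy–Schwarz inequality then finish the proof, with or without translations. The identity also lowers their factor $2\sqrt2$ for the relaxations with exponent $p>2$ to $2$. With a separate argument we lower it to the sharp value $\sqrt2$, answering a question they left open.

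## 1 Introduction

Let $P=(p^{(1)},\dots,p^{(n)})$ and $Q=(q^{(1)},\dots,q^{(n)})$ be lists of points in $\mathbb R^d$. The *Robust Procrustes* problem is

$$\min_{R\in O(d),\ t\in\mathbb R^d}\ \mathrm E(R,t):=\sum_{i=1}^n\|Rp^{(i)}-q^{(i)}+t\|,\tag{1}$$

where $O(d)$ is the orthogonal group and $\|\cdot\|$ is the Euclidean norm. Fixing $t=0$ gives the *Orthogonal Robust Procrustes* problem

$$\min_{R\in O(d)}\ \mathrm E(R):=\mathrm E(R,0).\tag{2}$$

If the distances are squared, a singular value decomposition (SVD) solves both problems [1]. Unsquared distances give outliers less influence but are harder to optimize. They have been treated by local optimization on the rotation group [2], and recovery under random corruption has been analyzed in [3]. For arbitrary inputs, Jubran et al. [4] obtained the approximation factor $(1+\sqrt2)^d$.

Amir, Kovalsky and Dym [5] removed the dependence on $d$ with a family of relax-and-project algorithms $\mathrm{SRP}_p$. Their main result is that $\mathrm{SRP}_2$ approximates both (1) and (2) within $\sqrt2$. For $2<p\le\infty$ they obtained the factors $2\sqrt2$ for (1) and $2$ for (2). They also proved exact-recovery theorems, which are independent of these bounds and are not treated here.

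The only earlier proof of the approximation bounds that we know of is the one in [5, Appendix E.1]. It has four parts. A coordinatewise quadratic inequality, split by signs, gives the factor $2$. A second coordinate computation, combining Bernoulli's inequality with a directional derivative, gives $\sqrt2$. Translations are then handled by a lemma on geometric medians for general $p$, and by a recentering lemma for $p=2$. The recentering lemma solves a possibly singular $2d\times2d$ linear system, and must first modify the minimizer when a singular value equals $1$.

We keep one idea from that proof: differentiating along the line through the relaxed minimizer and its projection. An explicit choice of translation makes both translation lemmas unnecessary, and the resulting identity replaces both coordinate computations.

The contributions of this paper are:

1. A short proof of all four approximation bounds of [5], given in full in Appendix B.1. The same proof improves $2\sqrt2$ to $2$ and extends the factor $2$ to all $p\ge1$.
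2. A closed-form translation that attains these bounds.
3. As a supplement, the sharp factor $\sqrt2$ for every $p\in[2,\infty]$. The case $p>2$ was left open in [5, Appendix D.1].

## 2 Method

We recall the algorithms of [5]. For $x,y\ge0$ let

$$M_p(x,y)=\Big(\frac{x^p+y^p}{2}\Big)^{1/p}\quad(1\le p<\infty),\qquad M_\infty(x,y)=\max\{x,y\}.$$

These means satisfy $x+y\le2M_p(x,y)$. The symmetrized relaxation of (1) minimizes the convex function

$$\mathrm E_p(A,t,s):=\sum_{i=1}^nM_p\Big(\|Ap^{(i)}-q^{(i)}+t\|,\ \|A^Tq^{(i)}-p^{(i)}+s\|\Big)$$

over $A\in\mathbb R^{d\times d}$ and $t,s\in\mathbb R^d$. The relaxation of (2) minimizes $\mathrm E_p(A):=\mathrm E_p(A,0,0)$. For orthogonal $R$,

$$\mathrm E_p(R,t,-R^Tt)=\mathrm E(R,t),\tag{3}$$

so neither relaxed optimum exceeds the corresponding true optimum.

Given an SVD $A=U\Sigma V^T$, write $\Pi(A)=UV^T$. When $A$ is singular this depends on the SVD, and our results hold for every choice.

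**Algorithm 1 (orthogonal $\mathrm{SRP}_p$).** Compute a minimizer $A^*$ of $\mathrm E_p(A)$ and output $\hat R=\Pi(A^*)$.

**Algorithm 2 (rigid $\mathrm{SRP}_p$).** Compute a minimizer $(A^*,t^*,s^*)$ of $\mathrm E_p(A,t,s)$. Output $\hat R=\Pi(A^*)$ together with a minimizer $\hat t$ of $\mathrm E(\hat R,\cdot)$.

## 3 Theoretical results

### 3.1 Approximation guarantees

To see why projection costs little, suppose that there are no translations and that $A$ is symmetric positive definite, so that $\Pi(A)=I$. Up to sign, the two relaxed residuals of a pair are $Ap^{(i)}-q^{(i)}$ and $p^{(i)}-Aq^{(i)}$. Their sum is $(I+A)(p^{(i)}-q^{(i)})$, and $I+A$ shortens no vector. Hence the two relaxed residuals control the true one. This observation underlies both theorems below.

**Theorem 3.1.** *Let $P,Q\in\mathbb R^{d\times n}$ and $p\in[1,\infty]$. Let $A^*,\hat R$ be as in Algorithm 1, and let $\mathrm E^*$ be the optimal value of (2). Then*

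$$\mathrm E^*\le\mathrm E(\hat R)\le2\,\mathrm E_p(A^*)\le2\,\mathrm E^*.$$

*For $p=2$,*

$$\mathrm E^*\le\mathrm E(\hat R)\le\sqrt2\,\mathrm E_2(A^*)\le\sqrt2\,\mathrm E^*.$$

Allowing translations changes neither constant.

**Theorem 3.2.** *Let $P,Q\in\mathbb R^{d\times n}$ and $p\in[1,\infty]$. Let $(A^*,t^*,s^*)$ and $(\hat R,\hat t)$ be as in Algorithm 2, and let $\mathrm E^*$ be the optimal value of (1). Then*

$$\mathrm E^*\le\mathrm E(\hat R,\hat t)\le2\,\mathrm E_p(A^*,t^*,s^*)\le2\,\mathrm E^*.$$

*For $p=2$,*

$$\mathrm E^*\le\mathrm E(\hat R,\hat t)\le\sqrt2\,\mathrm E_2(A^*,t^*,s^*)\le\sqrt2\,\mathrm E^*.$$

These statements contain the two approximation theorems of [5, Section 3.1], which assume $p\ge2$ and have $2\sqrt2$ in place of $2$ in the rigid case. The proof shows that Theorem 3.2 remains true if $\hat t$ is replaced by the explicit vector

$$(I+A^*\hat R^T)^{-1}(t^*-\hat Rs^*).$$

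The sharp bound for $p>2$ is stated in Appendix A, and all proofs are in Appendix B.

## References

[1] P. H. Schönemann. A generalized solution of the orthogonal Procrustes problem. *Psychometrika* 31 (1966), 1–10.

[2] M. Baran and R. Bergmann. A modified Riemannian Levenberg–Marquardt algorithm for robust or constraint optimization on manifolds. arXiv:2606.23560, 2026.

[3] C. Orozco Bohorquez, Y. Khoo and L. Ying. Maximizing robustness of point-set registration by leveraging non-convexity. arXiv:2004.08772, 2020.

[4] I. Jubran, A. Maalouf, R. Kimmel and D. Feldman. Provably approximated point cloud registration. *ICCV*, 2021. arXiv:2101.03588.

[5] T. Amir, S. Kovalsky and N. Dym. Symmetrized Robust Procrustes: Constant-factor approximation and exact recovery. arXiv:2207.08592, 2022.

[6] B. A. Bhayo and L. Yin. Inequalities for means of two mean variables. arXiv:1612.02783, 2016.

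## Appendix A. Additional theoretical results

The next theorem is not needed for Theorems 3.1 and 3.2.

**Theorem A.1.** *The $\sqrt2$ bounds of Theorems 3.1 and 3.2 hold for every $p\in[2,\infty]$, with $\mathrm E_p$ in place of $\mathrm E_2$.*

**Optimality of the approximation factor.** For $d\ge2$ the constant cannot be lowered for either algorithm. The following example symmetrizes the one given in [5] for the orthogonal problem.

Let $\hat R=\Pi(0)$, choose unit vectors $u,v$ with $\hat Ru\perp v$, and take as data the four pairs $(\pm u,\pm v)$. By the triangle inequality, the four forward residuals have total length at least $4$, and so do the four backward residuals. Thus $\mathrm E_p\ge\mathrm E_1\ge4$, and $(0,0,0)$ is a minimizer. An orthogonal matrix taking $u$ to $v$ also has energy $4$, so $\mathrm E^*=4$. But the vectors $\pm\hat Ru\pm v$ have length $\sqrt2$ and form two antipodal pairs. Hence $\mathrm E(\hat R,t)\ge4\sqrt2$ for every $t$.

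## Appendix B. Proofs

### B.1 Approximation guarantees

**Proof of Theorems 3.1 and 3.2.** In each chain, the first inequality is the definition of $\mathrm E^*$ and the last follows from (3). We prove the middle one.

Let $X=(A,t,s)$ be the relaxed minimizer, with $t=s=0$ in the orthogonal problem. From the SVD $A=U\Sigma V^T$ form $R=UV^T=\hat R$ and $H=U\Sigma U^T$. Then $H$ is positive semidefinite, $A=HR$ and $RA^T=H$. Put

$$\tau=(I+H)^{-1}(t-Rs).$$

It suffices to bound $\mathrm E(R,\tau)$: in the rigid problem $\mathrm E(\hat R,\hat t)\le\mathrm E(R,\tau)$, and in the orthogonal problem $\tau=0$. Define

$$a_i=Ap^{(i)}-q^{(i)}+t,\qquad b_i=-R\big(A^Tq^{(i)}-p^{(i)}+s\big),\qquad z_i=Rp^{(i)}-q^{(i)}+\tau,$$

and $e_i=M_p(\|a_i\|,\|b_i\|)$. Thus $\mathrm E_p(X)=\sum_ie_i$ and $\mathrm E(R,\tau)=\sum_i\|z_i\|$. Adding the two relaxed residuals gives

$$a_i+b_i=(I+H)\big(Rp^{(i)}-q^{(i)}\big)+t-Rs=(I+H)z_i.\tag{4}$$

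Since $H$ is positive semidefinite,

$$\|z_i\|^2\le\langle a_i+b_i,\,z_i\rangle.\tag{5}$$

*The factor $2$.* By (5), $\|z_i\|\le\|a_i\|+\|b_i\|\le2e_i$. Sum over $i$.

*The factor $\sqrt2$.* Let $p=2$ and $Y=(R,\tau,-R^T\tau)$. Consider the line $X+\lambda(Y-X)$, $\lambda\in\mathbb R$, whose translation components are zero in the orthogonal problem. Residuals are affine in $(A,t,s)$, so on this line the $i$-th summand of $\mathrm E_2$ is

$$\varphi_i(\lambda)=\sqrt{\tfrac12\|a_i+\lambda(z_i-a_i)\|^2+\tfrac12\|b_i+\lambda(z_i-b_i)\|^2}.$$

If $e_i=0$, then $a_i=b_i=z_i=0$ and $\varphi_i\equiv0$. Omit these indices from all sums. The other $\varphi_i$ are differentiable at $0$, so the minimality of $X$ and (5) give

$$0=\sum_i\varphi_i'(0)=\sum_i\Big(\frac{\langle a_i+b_i,z_i\rangle}{2e_i}-e_i\Big)\ \ge\ \sum_i\Big(\frac{\|z_i\|^2}{2e_i}-e_i\Big).$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_i\|z_i\|\Big)^2\le\Big(\sum_ie_i\Big)\Big(\sum_i\frac{\|z_i\|^2}{e_i}\Big)\le2\Big(\sum_ie_i\Big)^2.\tag{6}$$

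That is, $\mathrm E(R,\tau)\le\sqrt2\,\mathrm E_2(X)$. ∎

**Remark.** The recentering lemma of [5] looks for centers $p_0,q_0$ with $q_0-Ap_0=t$ and $p_0-A^Tq_0=s$. These equations are equivalent to

$$(I+H)(q_0-Rp_0)=t-Rs,\qquad (I-H)(q_0+Rp_0)=t+Rs.$$

Only the second can be singular, while the translation $q_0-Rp_0$ is determined by the first. This is why singular values equal to $1$ need no special treatment above.

### B.2 The sharp factor for $p>2$

We use a scalar inequality. It is a case of the known log-concavity of $p\mapsto M_p(x,y)$ (see, e.g., [6]), and we include a direct proof.

**Lemma B.1.** *If $2\le p<\infty$, $x,y\ge0$ and $x^p+y^p=2$, then $x+y\le x^{p-1}+y^{p-1}$.*

*Proof.* Write $x^p=1+u$ and $y^p=1-u$. By continuity we may assume $|u|<1$. For $0<\theta<1$, the binomial series gives

$$(1+u)^\theta+(1-u)^\theta=2-2\theta(1-\theta)\sum_{k\ge1}\frac{u^{2k}}{(2k)!}\prod_{j=2}^{2k-1}(j-\theta).$$

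Replace $\theta=1/p$ by $1-1/p\ge1/p$. This leaves $\theta(1-\theta)$ unchanged and increases none of the positive factors $j-\theta$, so the right side does not decrease. ∎

**Proof of Theorem A.1.** Let $2<p\le\infty$ and keep the notation of B.1. We differentiate in a different direction. Put $K=I-H$ and

$$D=\big(K(A-R),\ K(t-\tau),\ R^TK(Rs+\tau)\big).$$

The last two components vanish in the orthogonal problem. Set

$$\xi_i=a_i-z_i=(A-R)p^{(i)}+t-\tau,\qquad\eta_i=b_i-z_i=Kq^{(i)}-(Rs+\tau).$$

Since $R(A-R)^T=-K$, the $i$-th summand of $\mathrm E_p(X+\lambda D)$ is the convex function

$$\psi_i(\lambda)=M_p\big(\|a_i+\lambda K\xi_i\|,\ \|b_i+\lambda K\eta_i\|\big).$$

Again $\psi_i\equiv0$ when $e_i=0$, and we omit these indices. We claim that the right derivatives of the others satisfy

$$\psi_i'(0+)\le e_i-\frac{\|z_i\|^2}{2e_i}.\tag{7}$$

Minimality gives $\sum_i\psi_i'(0+)\ge0$, so (7) implies (6) and hence the theorem.

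To prove (7), drop the index and write $x=\|a\|$, $y=\|b\|$, $r=\|z\|$. By (4), $\xi+\eta=-Kz$, so $Ka=Kz+K\xi=-\eta-H\xi$. Therefore $\langle a,K\xi\rangle\le-\langle\xi,\eta\rangle$, and by symmetry $\langle b,K\eta\rangle\le-\langle\xi,\eta\rangle$. Using (4) again,

$$-2\langle\xi,\eta\rangle=2\langle Hz,z\rangle-2\langle a,b\rangle=x^2+y^2-r^2-\|Hz\|^2.$$

So both $\langle a,K\xi\rangle$ and $\langle b,K\eta\rangle$ are at most

$$c:=\tfrac12(x^2+y^2-r^2).$$

If $p=\infty$, then $\psi(\lambda)^2\le e^2+2c\lambda+O(\lambda^2)$ for $\lambda>0$. Thus $\psi'(0+)\le c/e$, which gives (7) because $x,y\le e$.

If $p<\infty$, both sides of (7) are homogeneous of degree one in $(a,b,z)$, so we may assume $e=1$, that is, $x^p+y^p=2$. Let $w=\tfrac12(x^{p-2}+y^{p-2})$. The power mean inequality gives $w\le1$, and the chain rule gives

$$\psi'(0)=\tfrac12\big(x^{p-2}\langle a,K\xi\rangle+y^{p-2}\langle b,K\eta\rangle\big)\le wc.$$

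By (5), $r\le x+y$. Together with Lemma B.1, this yields

$$\begin{aligned}2wc+r^2&=w(x^2+y^2)+(1-w)r^2\\&\le(x+y)^2-2wxy\\&\le(x+y)(x^{p-1}+y^{p-1})-2wxy=x^p+y^p=2.\end{aligned}$$

Hence $\psi'(0)\le1-r^2/2$, which is (7). ∎
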